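# The price of accurate size in overidentification testing with weak instruments and heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With weak instruments, overidentification tests can reject a valid model far less often than their nominal level. Lane and Windmeijer (2025) document this for the Kleibergen–Paap test and advise a conservative approach. We determine how much power any test must give up in order not to be conservative. We work in the Gaussian weak-instrument limit with one endogenous regressor and $k\ge2$ instruments, and we allow randomised tests. The null rejection probability must lie within $\eta$ of a fixed level $\alpha\le1/8$ at every instrument strength, where $0\le\eta\le\min\{\alpha,1/k\}$. Over all heteroskedastic designs, the smallest noncentrality at which a fixed power of at least one half can be guaranteed is of order $\min\{k,\sqrt{k\log(1/\eta)}\}$. Under proportional heteroskedasticity it is of order $\sqrt k$ for every $\eta$. With unrestricted covariance, as under clustering, it is of order $\sqrt{k\log(1/\eta)}+\log(1/\eta)$. The lower bounds come from explicit IV designs. The rate $k$ is attained with exact size by a split-sample test.

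**Keywords:** Overidentification tests, weak instruments, heteroskedasticity, similar tests, minimax rates

## 1 Introduction

An instrumental variables (IV) estimate is only as credible as the exogeneity of its instruments. With more instruments than endogenous regressors, the hypothesis $\mathbb H_0:\mathbb E[z_iu_i]=0$ has testable content. It is usually checked with the test of Sargan (1958) or the $J$-test of Hansen (1982). Both use $\chi^2$ critical values that presume a strong first stage. When the first stage is weak, their null distributions depend on it (Staiger and Stock, 1997).

Lane and Windmeijer (2025) derive the heteroskedastic weak-instrument limits of $J$ and of the rank test $KP$ of Kleibergen and Paap (2006). In their simulations $J$ can over-reject severely, while the main fault of $KP$ is under-rejection. In one design with four instruments, the nominal 10% $KP$-test rejects 2.5% of the time. As the nuisance parameters behind these distortions cannot be estimated consistently, they advise erring on the conservative side.

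One might hope to do better. The same nuisance parameters affect tests on the structural coefficient, yet the tests of Anderson and Rubin (1949) and Moreira (2003) are *similar*: their null rejection probability is $\alpha$ at every instrument strength. Could a different estimator, a bootstrap or a conditional critical value achieve this for an overidentification test, at least approximately, without losing power?

In this paper we show that under general heteroskedasticity none can, and we find the order of the loss. Consider one endogenous regressor and $k$ instruments in the Gaussian weak-instrument limit, with a fixed level $\alpha\le1/8$. Require the null rejection probability to stay within $\eta\le\min\{\alpha,1/k\}$ of $\alpha$, and put $\ell=\log(1/\eta)$. Theorem 3.10 gives, up to constants, the smallest noncentrality at which a possibly randomised test can guarantee a fixed power of at least one half.

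| Error structure | Size within $\eta$ | Exact size |
|---|---|---|
| Proportional heteroskedasticity | $\sqrt k$ | $\sqrt k$ |
| General heteroskedasticity | $\min\{k,\sqrt{k\ell}\}$ | $k$ |
| Unrestricted covariance | $\sqrt{k\ell}+\ell$ | $\infty$ |

All the simulation designs of Lane and Windmeijer (2025) belong to the first row, where removing under-rejection costs at most a constant factor. In the second row, as long as $\eta\ge e^{-k}$, no test improves on the rate of a crude device: run a conservative test at level $\eta$, and make up the remaining size by rejecting at random. For smaller $\eta$ the cost stops growing. With unrestricted covariance it keeps growing, even with two instruments.

The closest work concerns the subvector Anderson–Rubin test, which is an overidentification test in a restricted model. Guggenberger et al. (2012) prove its validity under homoskedasticity. Guggenberger, Kleibergen and Mavroeidis (2019, 2024) and Hoekstra and Windmeijer (2026) reduce its under-rejection with conditional critical values, which rely on a Kronecker covariance structure. Without that structure, one can compare the continuously updated $J$-statistic with a conservative $\chi^2(k)$ critical value (see Moreira, Newey and Sharifvaghefi, 2026).

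On the negative side, Moreira, Ridder and Sharifvaghefi (2026) find designs in which particular tests on the structural coefficient lose their power, while the conditional likelihood ratio test does not. Our lower bounds apply to every test of the required accuracy. In this respect they resemble the results of Lehmann (1952) and Andrews (2012) on the poor power of unbiased or similar tests of inequalities. We are not aware of earlier rates in $k$ and $\eta$ for overidentification tests.

Several of our tools are classical. Analytic continuation in the study of similar tests goes back to Linnik (1968), and the construction of similar tests by differential operators to Wijsman (1958). Random-sign priors and the rate $\sqrt k$ are standard in minimax testing (Ingster and Suslina, 2003). Choosing instruments on one subsample and testing on another is as in Dufour and Jasiak (2001). The main new ingredients are the design in Lemma 3.2 and the reduction from $k$ instruments to two in Lemmas 3.7–3.9.

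Section 2 sets out the model. Section 3 gives the lower bounds, the tests that attain them and the main theorem. Section 4 presents two examples with explicit constants, and Section 5 concludes. Proofs are in the Appendix.

## 2 Linear IV model, covariance classes and tests

Let

$$y=x\beta+u,\qquad x=Z\Pi+v,$$

where $y$ and $x$ are $n\times1$ and $Z$ is $n\times k$ with rows $z_i'$. The reduced form for $W=[y\ \ x]$ is $W=Z\bar\Pi+\bar V$, where $\bar V$ has rows $\bar v_i'$. Write $Q=\mathbb E[z_iz_i']$.

**Assumption 2.1.** *The number of instruments $k\ge2$ is fixed, $\Pi=\lambda/\sqrt n$ and $Q^{-1}\mathbb E[z_iu_i]=\delta/\sqrt n$. Hence $\bar\Pi=M/\sqrt n$ with $M=[\lambda\beta+\delta\ \ \lambda]$.*

**Assumption 2.2.** *$Y_n=\sqrt n(Z'Z)^{-1}Z'W\overset d\to Y$, where $\operatorname{vec}Y\sim N(\operatorname{vec}M,\Omega)$ and $\Omega$ is positive definite.*

Assumption 2.1 combines weak instruments with a local violation of exogeneity. Assumption 2.2 is the usual central limit theorem. Since $\Omega$ can be estimated whatever the instrument strength, we study the experiment in which the $k\times2$ matrix $Y$ is observed and $\Omega$ is known. Corollary 3.11 returns to the sample.

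The null hypothesis is

$$\mathbb H_0:\operatorname{rank}(M)\le1.$$

This is the closure of the set where $\delta=0$ and $\lambda\ne0$. Power functions are continuous in $M$, so taking the closure changes nothing.

### 2.1 Covariance classes

Partition $\Omega$ into $k\times k$ blocks $\Omega_{11},\Omega_{12},\Omega_{21},\Omega_{22}$. We use three nested classes of positive definite matrices:

$$\mathcal P=\{\Sigma\otimes H\}\ \subset\ \mathcal H=\{\Omega:\Omega_{12}=\Omega_{12}'\}\ \subset\ \mathcal G=\{\text{all }\Omega\}.$$

With i.i.d. observations, $\Omega=\mathbb E[\bar v_i\bar v_i'\otimes Q^{-1}z_iz_i'Q^{-1}]$, which lies in $\mathcal H$ under any form of heteroskedasticity. It lies in $\mathcal P$ if homoskedastic errors are multiplied by a common function of $z_i$. Clustering and serial correlation can break the symmetry of $\Omega_{12}$, and clustering can produce every matrix in $\mathcal G$.

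### 2.2 Tests and noncentrality

Let $\|N\|^2=(\operatorname{vec}N)'\Omega^{-1}\operatorname{vec}N$. We write $|\cdot|$ for the Euclidean or Frobenius norm. For $b\in\mathbb R^2$ put $\Omega(b)=\operatorname{Var}(Yb)$. The *noncentrality* of $M$ is its squared distance from the null,

$$d(M)^2=\min_{\operatorname{rank}(M_0)\le1}\|M-M_0\|^2=\min_{b\ne0}\,(Mb)'\Omega(b)^{-1}Mb. \tag{2.1}$$

The second equality follows by minimising first over $M_0$ with $M_0b=0$. With strong instruments, (2.1) becomes the usual noncentrality parameter of $J$ and $KP$. The statistic $d(Y)^2$ is the limit of the continuously updated $J$-statistic.

A test $\phi(Y)\in[0,1]$ gives the probability of rejection. Fix a level $\alpha\in(0,1/8]$ and a target power $\gamma\in[1/2,1)$. For $0\le\eta\le\alpha$, call $\phi$ *$\eta$-similar* if

$$|\mathbb E_M\phi-\alpha|\le\eta\quad\text{whenever }\operatorname{rank}(M)\le1.$$

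A $0$-similar test is similar. Throughout, $\ell=\log(1/\eta)$, with $\ell=\infty$ at $\eta=0$.

For a class $\mathcal C$, let $\Delta_{\mathcal C}(k,\eta)$ be the infimum of the numbers $\Delta$ with the following property: for every $\Omega\in\mathcal C$, some $\eta$-similar test has $\mathbb E_M\phi\ge\gamma$ at all $M$ with $d(M)^2\ge\Delta$. The letters $c$ and $C$ denote positive constants that depend at most on $\alpha$ and $\gamma$ and may change from line to line.

## 3 Size accuracy and power under weak instruments

### 3.1 Lower bounds

We begin with the standard benchmark.

**Lemma 3.1.** *Let $\Omega=I_{2k}$. Every $\eta$-similar test has power below $1/2$ at some $M$ with $d(M)^2\ge\sqrt k/6$.*

To go beyond it, take the instruments to be group indicators, so that the rows of $Y$ are independent. For an integer $m$, set

$$\theta_j=j\pi/m,\qquad e_j=(\sin\theta_j,\cos\theta_j)',\qquad f_j=(\cos\theta_j,-\sin\theta_j)'.$$

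Consider a row with

$$\text{mean }\ \frac{\rho}{\sqrt m}f_j',\qquad\text{covariance }\ e_je_j'+\varepsilon^2f_jf_j'. \tag{3.1}$$

When $\varepsilon$ is small, the structural error of this group has little variance if $\beta$ is near $\tan\theta_j$. The group therefore gives strong evidence against a short interval of values of $\beta$. Many such groups rule out a long interval. They give little evidence, however, against the complex value $\beta=\mathrm i$. Power functions are analytic, so a test that is accurate enough at real values of $\beta$ must treat $\beta=\mathrm i$ almost as a null value.

**Lemma 3.2.** *For every $k\ge2$ and $0\le\eta\le\alpha$ there is an $\Omega\in\mathcal H$, with independent rows, such that every $\eta$-similar test has power below $1/2$ at some $M$ with*

$$d(M)^2\ge c\sqrt{k\min\{k,\ell\}}.$$

In the proof, at most half of the groups have the form (3.1), and they rule out $|\beta|\le R/2$, where $R^2$ is of order $\min\{k,\ell\}$. The other groups have first-stage coefficients of unknown sign and rule out the remaining values of $\beta$.

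If errors may be correlated across groups, two instruments are enough to produce a similar effect, and it has no ceiling.

**Lemma 3.3.** *For every $k\ge2$, $D>0$ and $\varepsilon>0$ there are $\Omega\in\mathcal G$ and $M$ with $d(M)=D$ such that every $\eta$-similar test satisfies*

$$\mathbb E_M\phi\le\alpha+\varepsilon+\sqrt\eta\,e^{24D^2}.$$

### 3.2 Tests that attain the bounds

The first test adds random rejections to a conservative test.

**Lemma 3.4.** *Let $\Omega\in\mathcal G$ and $0<\eta\le\min\{\alpha,1/k\}$. The test*

$$\phi=\alpha-\eta+(1-\alpha+\eta)\,\mathbf 1\{d(Y)^2>\chi^2_{1-\eta}(k)\}$$

*has null rejection probabilities in $[\alpha-\eta,\alpha]$. If $d(M)^2\ge C(\sqrt{k\ell}+\ell)$, the event in the indicator has probability at least $\gamma$.*

This test becomes useless as $\eta\to0$. For exact size we start from two instruments. The symmetry of $\Omega_{12}$ then makes $\det Y$ a harmonic function of the standardised data, which gives a bound that is uniform in $\Omega$.

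**Lemma 3.5.** *There is a constant $\tau_0$, depending only on $\alpha$ and $\gamma$, such that for $k=2$ and every $\Omega\in\mathcal H$, some similar test has power at least $(1+\gamma)/2$ whenever $d(M)\ge\tau_0$.*

For larger $k$, we use part of the data to choose a $k\times2$ matrix $A$ of rank two. We then apply Lemma 3.5 to the instruments $ZA$ on the rest. The result is similar however $A$ is chosen. Near the proportional case, the estimated reduced form is a good choice.

**Lemma 3.6.** *Let $\Omega\in\mathcal H$ satisfy $\kappa^{-1}\Omega_0\preceq\Omega\preceq\Omega_0$ for some $\Omega_0\in\mathcal P$ and $\kappa\ge1$. Some similar test has power at least $\gamma$ whenever $d(M)^2\ge C\kappa\sqrt k$.*

In general $A$ must be chosen with more care. For a non-zero $2\times2$ matrix $B\succeq0$ and a non-zero $a\in\mathbb R^k$, define

$$\Omega(B)=\sum_{r,s}B_{rs}\Omega_{rs},\qquad t_a(M,B)=\left(\frac{a'MBM'a}{a'\Omega(B)a}\right)^{1/2},\qquad t(M,B)=\max_{a\ne0}t_a(M,B).$$

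We write $b$ in place of $B=bb'$. For $b=(1,-\beta)'$, $t_a(Y,b)^2$ is the Anderson–Rubin statistic based on the single instrument $Za$. By (2.1), $d(M)=\min_bt(M,b)$.

**Lemma 3.7.** *Let $\Omega\in\mathcal H$. There are finitely many sets $\mathcal B_1,\mathcal B_2,\dots$ of positive definite matrices, depending only on $\Omega$, such that $\mathcal B_j$ has at most $8^j$ elements and every non-zero $B\succeq0$ satisfies one of the following.*

*(a) $t(M,B)^2\ge c\,d(M)^2$ for all $M$.*

*(b) There are $j$ and $\tilde B\in\mathcal B_j$ such that, for all $a$ and $M$,*

$$t_a(M,B)\ge t_a(M,\tilde B)/5\qquad\text{and}\qquad t(M,\tilde B)^2\ge c\,2^jd(M)^2/k.$$

Passing from vectors $b$ to matrices $B$ thus loses at most a factor of order $k$. Moreover, only a few essentially different $B$ come close to that loss. This is what keeps logarithmic factors out of the rate.

**Lemma 3.8.** *Fix a $k\times2$ matrix $Y$ and any collection of pairs $(a,h)$ with $a\ne0$ and $h>0$. Suppose that for every non-zero $B\succeq0$, some pair has $t_a(Y,B)>\sqrt3\,h$. Then two of the sets $\{b\ne0:t_a(Y,b)\le h\}$ are disjoint.*

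The conclusion says that two single instruments have disjoint Anderson–Rubin confidence sets. This suggests a test in three steps. One third of the data proposes instruments, a second third finds two that disagree, and the last third tests that pair.

**Lemma 3.9.** *For every $\Omega\in\mathcal H$, some similar test has power at least $\gamma$ whenever $d(M)^2\ge Ck$.*

### 3.3 Overidentification testing

The lower and upper bounds match, which gives our main result.

**Theorem 3.10.** *Fix $\alpha\in(0,1/8]$ and $\gamma\in[1/2,1)$. For all $k\ge2$ and $0\le\eta\le\min\{\alpha,1/k\}$,*

$$\Delta_{\mathcal P}(k,\eta)\asymp\sqrt k,\qquad \Delta_{\mathcal H}(k,\eta)\asymp\min\{k,\sqrt{k\ell}\},\qquad \Delta_{\mathcal G}(k,\eta)\asymp\sqrt{k\ell}+\ell,$$

*with constants depending only on $\alpha$ and $\gamma$. In particular, $\Delta_{\mathcal G}(k,0)=\infty$. The upper bounds are attained by tests of size at most $\alpha$. The lower bounds hold for all $0\le\eta\le\alpha$.*

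Let $r_{\mathcal C}$ denote the rate for class $\mathcal C$ in Theorem 3.10.

**Corollary 3.11.** *Fix $k$ and $\eta$ as in Theorem 3.10, let $\mathcal C$ be one of the three classes, and let Assumption 2.1 hold.*

*(a) There is a design satisfying Assumption 2.2 with $\Omega\in\mathcal C$, Gaussian errors and i.i.d. observations (i.i.d. clusters if $\mathcal C=\mathcal G$) with the following property. If tests $\phi_n(y,x,Z)$ satisfy $\limsup_n|\mathbb E\phi_n-\alpha|\le\eta$ at every null $M$, then $\liminf_n\mathbb E\phi_n<1/2$ at some $M$ with $d(M)^2\ge c\,r_{\mathcal C}$. If $r_{\mathcal C}=\infty$, there is such a design for every finite threshold.*

*(b) Let $r_{\mathcal C}<\infty$ and let Assumption 2.2 hold with $\Omega\in\mathcal C$. Suppose $\hat\Omega\in\mathcal C$ is consistent and independent of $Y_n$. Then there are tests based on $(Y_n,\hat\Omega)$ whose limiting null rejection probabilities lie in $[\alpha-\eta,\alpha]$, and whose limiting power is at least $\gamma$ whenever $d(M)^2\ge C\,r_{\mathcal C}$.*

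Part (a) places no restriction on the form of the test. It covers $J$, $KP$ and robust score tests based on any other estimator, with any method of choosing critical values. In part (b), $\hat\Omega$ may be computed from a vanishing fraction of an i.i.d. sample.

## 4 Examples

The constants in Theorem 3.10 are not optimised. For exact size, a simpler design gives an explicit bound.

**Proposition 4.1.** *Let $k\ge2$ and $\rho,\varepsilon>0$. Let the rows of $Y$ be independent and given by (3.1), with $m=k$ and $j=0,\dots,k-1$. At this $M$, every similar test satisfies*

$$\mathbb E_M\phi\le1-(1-\alpha)e^{-\rho^2/2},$$

*while $d(M)^2\to(k-1)\rho^2$ as $\varepsilon\to0$.*

The bound holds even for a test designed for this one alternative. Take $\rho^2=k^{-1/4}$ and $\varepsilon$ small enough for each $k$. As $k\to\infty$, the best power of a similar test tends to $\alpha$. By Lemma 3.4, the conservative test that rejects when $d(Y)^2>\chi^2_{1-\alpha}(k)$ has power tending to one.

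With clustered errors the contrast appears at $k=2$. Take $\alpha=0.05$, $D=6$ and $\varepsilon=0.001$ in Lemma 3.3. Every similar test has power at most $0.051$. Since $d(Y)\ge6-\|Y-M\|$, the conservative test has power at least $\mathbb P\{\chi^2(4)<(6-2.45)^2\}>0.98$.

Both designs are extreme, and Lemma 3.6 shows that within $\mathcal H$ they have to be. If $\Omega\in\mathcal H$ stays within a fixed factor of a Kronecker product, the rate remains $\sqrt k$.

## 5 Conclusion

With one endogenous regressor, the under-rejection of overidentification tests at weak instruments can be removed completely under any heteroskedasticity. Doing so raises the worst-case detectable noncentrality to order $k$, and approximate corrections pay the intermediate price in Theorem 3.10. Simulations with proportional heteroskedasticity cannot reveal this cost. The results give a formal reason for the conservative approach of Lane and Windmeijer (2025), although they do not show that $KP$ itself controls size.

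Our tests are randomised and serve to show that the lower bounds are sharp. We have not addressed practical versions with good constants, or the rates with several endogenous regressors.

# Appendix

## A Proofs for Section 3

We use three elementary facts.

First, for $\xi\sim N(0,I)$ and a complex vector $x$, the variable $L=\exp(x'\xi-x'x/2)$ satisfies

$$\mathbb EL=1,\qquad\mathbb E|L|=e^{|\operatorname{Im}x|^2/2},\qquad\mathbb E|L|^2=e^{|x|^2}. \tag{A.1}$$

Second, multiplying $Y$ on the left and right by invertible matrices, and transforming $\Omega$ accordingly, preserves the null, $d(M)$ and the three classes.

Third, $Y$ can be split into $g$ independent copies with mean $M/\sqrt g$ and covariance $\Omega$. To do so, append $g-1$ independent $N(0,\Omega)$ draws and apply a $g\times g$ orthogonal matrix whose first column has all entries equal to $g^{-1/2}$. We use only $g\le3$. This changes $d(M)$ by a constant factor, so we again write $M$ for the mean of each copy.

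**Proof of Lemma 3.1.** Let $\sigma^4=1/(4k)$. Give $\lfloor k/2\rfloor$ rows the mean $\pm\sigma(1,0)$ and the others the mean $\pm\sigma(0,1)$, with independent fair signs. Every such $M$ has $d(M)^2=\sigma^2\lfloor k/2\rfloor\ge\sqrt k/6$.

The likelihood ratio of this mixture to $M=0$ has second moment $\cosh(\sigma^2)^k\le e^{1/8}$. The average power is therefore at most $\alpha+\eta+\frac12(e^{1/8}-1)^{1/2}<1/2$. ∎

**Proof of Lemma 3.2.** Put $R=(\min\{k,\ell\}/C_1)^{1/2}$, where the absolute constant $C_1\ge4$ is fixed in Step 4. If $R<20$, Lemma 3.1 suffices. So assume $R\ge20$. Let $m=\lfloor k/2\rfloor\ge R^2$, and let $\rho\le1$ be a small absolute constant, fixed in Step 3.

*Step 1: the alternatives.* For each integer $j$ with $|\theta_j|\le\arctan(R/2)$, take a row (3.1) with $\varepsilon=1/m$. There are at most $m$ rows of this first type. The remaining rows, at least $k/2$ in number, have covariance $\operatorname{diag}(R^2,1)$ and mean $\pm\sigma(0,1)$, where $\sigma^2=\rho R/\sqrt k\le1$. Let $\mathbb E_*$ denote expectation when the signs are independent and fair.

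The objective in (2.1) is a sum over rows. Let $b=(1,-\beta)'$ with $\beta=\tan\theta$. If $|\beta|\le R/2$, some row of the first type has $|\theta-\theta_j|\le\pi/m$. It contributes

$$\frac{\rho^2/m}{\tan^2(\theta-\theta_j)+m^{-2}}\ge\frac{\rho^2m}{17}.$$

If $|\beta|\ge R/2$, including $\beta=\infty$, each row of the second type contributes $\sigma^2\beta^2/(R^2+\beta^2)\ge\sigma^2/5$. Hence $d(M)^2\ge c\rho^2R\sqrt k$ for every choice of signs.

*Step 2: the nulls.* Define

$$x_j(\beta)=\frac{\rho}{\sqrt m}\,\frac{\cos\theta_j+\beta\sin\theta_j}{\beta\cos\theta_j-\sin\theta_j}. \tag{A.2}$$

For real $\beta\ne\tan\theta_j$, add $x_j(\beta)e_j'$ to the mean of row $j$ of the first type. Give the rows of the second type the means $\pm\sigma(\beta,1)$, again with fair signs. Every row mean is now orthogonal to $(1,-\beta)'$, so this is a mixture of null distributions.

Its likelihood ratio to the alternative mixture is

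$$L_\beta=\prod_je^{x_j(\beta)\xi_j-x_j(\beta)^2/2}\ \prod_le^{-s^2/2}\big[\cosh(sU_l)+\sinh(sU_l)\tanh(\sigma V_l)\big],\qquad s=\frac{\sigma\beta}R.$$

Here $\xi_j$ is the $e_j$-coordinate of row $j$, and $(RU_l,V_l)$ are the rows of the second type. Under $\mathbb E_*$ all these variables are independent, $\xi_j$ and $U_l$ are standard normal, and $V_l$ is symmetric with variance $1+\sigma^2$.

The formula also defines $L_\beta$ for complex $\beta\ne\tan\theta_j$, with $\mathbb E_*L_\beta=1$. For an $\eta$-similar test $\phi$, the function

$$G(\beta)=\mathbb E_*[(\phi-\alpha)L_\beta]$$

is holomorphic there, by dominated convergence. For real $\beta$ it satisfies $|G(\beta)|\le\eta$.

*Step 3: growth.* Let $q=\frac12\operatorname{arsinh}(1/R)$, so that $1/(4R)\le q\le1/(2R)$. Consider

$$\beta(\zeta)=R\sin(\zeta+\mathrm iq),\qquad\zeta=\zeta_1+\mathrm i\zeta_2,\quad|\zeta_1|\le\pi/2,\quad0\le\zeta_2\le5.$$

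Then $\beta(\mathrm iq)=\mathrm i$, and the vertical sides of the rectangle map into the real line. On the whole rectangle,

$$|\beta|\le123R,\qquad\operatorname{Im}\beta\ge\tfrac14\cos\zeta_1,\qquad|\operatorname{Re}\beta|\ge R|\sin\zeta_1|.$$

So either $\operatorname{Im}\beta\ge1/8$ or $|\operatorname{Re}\beta|\ge\sqrt3R/2$. In particular, $\beta(\zeta)$ avoids the points $\tan\theta_j$. We claim that for these $\beta$ and an absolute constant $C_2$,

$$\log\mathbb E_*|L_\beta|^2\le C_2\rho^2(1+|\beta|^2). \tag{A.3}$$

Since $\mathbb E_*\tanh^2(\sigma V_l)\le2\sigma^2$, each factor of the second type has second absolute moment at most

$$\cosh(|s|^2)+2\sigma^2\sinh(|s|^2)\le\exp\big(|s|^4/2+2\sigma^2|s|^2\big)\le\exp\big(C\sigma^4|\beta|^2/R^2\big).$$

As $k\sigma^4=\rho^2R^2$, these factors contribute at most $C\rho^2|\beta|^2$ to (A.3).

By (A.1), the factors of the first type contribute $\sum_j|x_j(\beta)|^2$. If $|\operatorname{Re}\beta|\ge\sqrt3R/2$, then $|\beta-\tan\theta_j|\ge R/3$. Hence $|x_j(\beta)|\le3\rho(1+|\beta|)/\sqrt m$, which suffices.

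If instead $\operatorname{Im}\beta\ge1/8$, put $w=(1+\mathrm i\beta)/(1-\mathrm i\beta)$ and $\omega_j=e^{2\mathrm i\theta_j}$. Then

$$x_j(\beta)=\frac{\mathrm i\rho}{\sqrt m}\,\frac{w+\omega_j}{w-\omega_j},\qquad1-|w|^2=\frac{4\operatorname{Im}\beta}{|\beta+\mathrm i|^2}\ge\frac1{4(1+|\beta|^2)}.$$

The $\omega_j$ are distinct $m$th roots of unity. Averaging the Fourier series of the Poisson kernel over all such roots gives

$$\frac1m\sum_{\omega^m=1}\frac{1-|w|^2}{|w-\omega|^2}=\frac{1-|w|^{2m}}{|1-w^m|^2}\le\frac2{1-|w|^m}.$$

Since $m\ge R^2$ and $|\beta|\le123R$, we have $1-|w|^m\ge c$. Thus $\sum_j|x_j(\beta)|^2\le C\rho^2(1+|\beta|^2)$, and (A.3) follows.

Fix $\rho$ so that $C_2\rho^2\le1/100$. By the Cauchy–Schwarz inequality,

$$\log|G(\beta)|\le1+|\beta|^2,\qquad|\mathbb E_*\phi-\alpha-G(\mathrm i)|\le(e^{1/50}-1)^{1/2}<0.15. \tag{A.4}$$

*Step 4: extrapolation.* Let

$$h(\zeta)=2+R^2(\zeta^2+\mathrm i\zeta+65\zeta^4).$$

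Choose the absolute constant $C_1$ so that $|h|\le C_1R^2$ on the rectangle whenever $R\ge1$. We check that $\log|G(\beta(\zeta))|\le\operatorname{Re}h(\zeta)$ on its boundary.

- On the bottom side, $1+|\beta|^2\le2+R^2\zeta_1^2\le\operatorname{Re}h$.
- On the top side, $\operatorname{Re}\zeta^4\ge625-150\zeta_1^2\ge254$. Hence $\operatorname{Re}h\ge(65\cdot254-30)R^2\ge1+(123R)^2$.
- On the vertical sides, $\log|G|\le-\ell\le-C_1R^2\le\operatorname{Re}h$.

The maximum modulus principle for $G(\beta(\zeta))e^{-h(\zeta)}$ now gives

$$\log|G(\mathrm i)|\le2+R^2(-q^2-q+65q^4)\le2-R/4\le-3.$$

By (A.4), $\mathbb E_*\phi\le\alpha+0.05+0.15<1/2$. Some choice of signs therefore gives power below $1/2$, and Step 1 bounds its noncentrality. ∎

**Proof of Lemma 3.3.** Extend $2\times2$ matrices to $k\times2$ by rows of zeros. Let

$$K=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\Omega=I_{2k}+\tau^2\operatorname{vec}K(\operatorname{vec}K)',\qquad M=\begin{pmatrix}3D&0\\0&D\end{pmatrix}.$$

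Then $\|N\|^2=\min_s(|N-sK|^2+s^2/\tau^2)$. For unit $b$ we have $b'(M-sK)b\ge D$, so the smallest singular value of $M-sK$ is at least $D$. Equality holds at $s=0$. Hence $d(M)=D$.

The matrix

$$M(w)=D\big[(\cos w)I_2+(\sin w)K+\operatorname{diag}(1,-1)\big]$$

has rank one for real $w$. If $w_0>0$ satisfies $\cosh w_0=2$, then $M(\mathrm iw_0)=M+\mathrm i\sqrt3DK$.

Using the Gaussian likelihood ratio, extend $G(w)=\mathbb E_{M(w)}(\phi-\alpha)$ to an entire function. On the strip $0\le\operatorname{Im}w\le2w_0$,

$$\|\operatorname{Im}M(w)\|^2\le2D^2\sinh^2(2w_0)=96D^2.$$

So $|G|\le e^{48D^2}$ there by (A.1), while $|G|\le\eta$ on the real line. Hadamard's three-lines theorem gives $|G(\mathrm iw_0)|\le\sqrt\eta\,e^{24D^2}$.

Finally, $\|K\|\le1/\tau$. By (A.1) and Cauchy–Schwarz,

$$|\mathbb E_M\phi-\alpha-G(\mathrm iw_0)|\le(e^{3D^2/\tau^2}-1)^{1/2},$$

which is at most $\varepsilon$ for large $\tau$. ∎

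**Proof of Lemma 3.4.** Under the null, $Mb=0$ for some $b\ne0$, so $d(Y)^2$ is bounded by a $\chi^2(k)$ variable. This proves the claim on size.

For power we use Lemma 1 of Laurent and Massart (2000). It states that a $\chi^2(k)$ variable exceeds $k+2\sqrt{kx}+2x$, or falls below $k-2\sqrt{kx}$, with probability at most $e^{-x}$ each. In particular, the critical value is at most $k+2\sqrt{k\ell}+2\ell$.

Write $\Omega^{-1/2}\operatorname{vec}Y=\nu+\xi$ with $\xi\sim N(0,I_{2k})$. For $b=(1,-\beta)'$, let $P_\beta$ be the orthogonal projection onto the range of $\Omega^{1/2}(b\otimes I_k)$. Put $s_\beta=|P_\beta\nu|\ge d(M)$ and $u_\beta=P_\beta\nu/s_\beta$. Then

$$d(Y)^2=\inf_\beta\big(s_\beta^2+2s_\beta u_\beta'\xi+\xi'P_\beta\xi\big).$$

The entries of $P_\beta$ are ratios of polynomials of degree at most $2k$, with common denominator $\det\Omega(b)$. Each non-constant coordinate of $(P_\beta,u_\beta)$ therefore takes any value at most $4k$ times. As it lies in $[-1,1]$, its total variation is at most $8k$. The curve $\beta\mapsto(P_\beta,u_\beta)$ thus has length at most $Ck^3$, and it has a $1/k$-net of at most $Ck^4$ points.

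Take a union bound over the net, and use $|\xi|^2\le Ck$ to pass to the other points. With probability at least $\gamma$, for all $\beta$,

$$u_\beta'\xi\ge-C\sqrt{\log k},\qquad\xi'P_\beta\xi\ge k-C\sqrt{k\log k}.$$

On this event $d(Y)^2\ge k+d(M)^2/2-C\sqrt{k\log k}$. The result follows because $\log k\le\ell$. ∎

**Proof of Lemma 3.5.** Let $X=\Omega^{-1/2}\operatorname{vec}Y\sim N(\nu,I_4)$, and write $\det Y=q(X)=X'TX$ with $T$ symmetric. Since $\Omega\in\mathcal H$,

$$\operatorname{tr}T=\operatorname{Cov}(Y_{11},Y_{22})-\operatorname{Cov}(Y_{21},Y_{12})=0.$$

So $q$ is harmonic. Let $d(x)$ be the Euclidean distance from $x$ to $\{q=0\}$, so that $d(\nu)=d(M)$.

If $d(x)\ge r$, then $q$ has one sign on the open ball of radius $r$ about $x$. The average of $|q|$ over this ball is then $|q(x)|$. The interior derivative estimates for harmonic functions give, with an absolute constant,

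$$|\nabla^jq(x)|\le Cr^{-j}|q(x)|,\qquad j=1,2. \tag{A.5}$$

Let $\chi$ be the indicator of $\{d\ge2r\}$ convolved with a fixed smooth probability kernel, rescaled to have support in the open ball of radius $r$. Then $\chi=0$ on $\{d\le r\}$, $\chi=1$ on $\{d\ge3r\}$, and $|\nabla^j\chi|\le Cr^{-j}$. Put $\psi=\chi/q$, and $\psi=0$ where $q=0$. By (A.5), on $\{d\ge r\}$ we have $|\nabla^j\psi|\le Cr^{-j}/|q|$ for $j\le2$, and $|q|$ is bounded away from zero.

Following Wijsman's method, define

$$F=\sum_{i,j}T_{ij}(x_i-\partial_i)(x_j-\partial_j)\psi=q\psi-\nabla q'\nabla\psi+\operatorname{tr}(T\nabla^2\psi).$$

Gaussian integration by parts gives $\mathbb E[(X_i-\partial_i)f(X)]=\nu_i\mathbb Ef(X)$. Hence $\mathbb EF(X)=q(\nu)\mathbb E\psi(X)$, which is zero under the null. The derivative bounds give $|F-\chi|\le\varepsilon$, where $\varepsilon=C/r^2$.

Choose $r$ so that $\varepsilon\le\min\{\alpha,(1-\gamma)/8\}$, and set

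$$\phi=\alpha+\frac{1-\alpha}{1+\varepsilon}F(X).$$

Then $0\le\phi\le1$ and $\phi$ is similar. Also $\phi\ge1-2\varepsilon$ when $d(X)\ge3r$. Since $d(X)\ge d(M)-|X-\nu|$, it suffices to choose $\tau_0>3r$ with $\mathbb P\{\chi^2(4)>(\tau_0-3r)^2\}\le(1-\gamma)/4$. ∎

In the proofs of Lemmas 3.6 and 3.9 we apply this test to $A'Y$, where $A$ is $k\times2$ of rank two. Its covariance has blocks $A'\Omega_{rs}A$ and so lies in $\mathcal H$. Under the null, $\operatorname{rank}(A'M)\le1$. In general, the distance of $A'M$ from the null is

$$d_A(M)=\min_{b\ne0}\ \max_{0\ne a\in\operatorname{range}(A)}t_a(M,b).$$

It therefore suffices to select $A$ from independent copies of the data so that $d_A(M)\ge\tau_0$ with probability at least $(1+\gamma)/2$.

**Proof of Lemma 3.6.** Transform so that $\kappa^{-1}I\preceq\Omega\preceq I$. Split $Y$ into two copies, and let $A=M+E$ be the first. Let $P$ be the projection onto the range of $M$. By Markov's inequality, there is a constant $\tau\ge\tau_0$ such that $|PE|\le\tau$ and $|E|\le\tau\sqrt k$ with probability at least $(1+\gamma)/2$.

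Suppose $d(M)^2\ge16\tau^2\kappa\sqrt k$. For unit $b$, put $s=|Mb|$ and $a=Ab$. Then $s^2\ge16\tau^2\sqrt k$, and on the event above

$$t_a(M,b)\ge\frac{a'Mb}{|a|}\ge\frac{s^2-\tau s}{s+\tau\sqrt k}\ge\frac38\min\Big\{s,\frac{s^2}{\tau\sqrt k}\Big\}\ge\tau.$$

So $d_A(M)\ge\tau_0$. ∎

**Proof of Lemma 3.7.** *Step 1: poles.* By symmetry, $\Omega_{11}^{-1/2}\Omega_{12}\Omega_{11}^{-1/2}=\sum_{l=1}^kg_lu_lu_l'$ for real $g_l$ and an orthonormal basis $(u_l)$. Put

$$v_l=(1,g_l)',\quad H_l=\Omega_{11}^{1/2}u_lu_l'\Omega_{11}^{1/2},\qquad v_0=(0,1)',\quad H_0=\Omega_{22}-\Omega_{21}\Omega_{11}^{-1}\Omega_{12}.$$

Then each $H_l\succeq0$, and $\Omega(B)=\sum_{l=0}^k(v_l'Bv_l)H_l$.

The lines through the origin of $\mathbb R^2$ form a circle. Call the $k+1$ lines $v_l^\perp$ the *poles*, counted with multiplicity. For $B\succ0$, parametrise the circle by $B^{1/2}(\cos\theta,\sin\theta)'$ with $\theta$ taken modulo $\pi$. We call length in $\theta$ the *$B$-length*.

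*Step 2: an arc with few poles.* We show that if an open arc of $B$-length $\pi/6$ contains $N$ poles, then

$$d(M)^2\le C(N+1)\,t(M,B)^2\quad\text{for all }M. \tag{A.6}$$

Transform so that $B=I_2$ and $\Omega(B)=I_k$, and rescale so that $|v_l|=1$. Then $\sum_lH_l=I_k$. For $b=(\cos\theta,\sin\theta)'$ we have $\Omega(b)=\sum_l\sin^2(\theta-\vartheta_l)H_l$, where the $\vartheta_l$ are the poles. Applying Cauchy–Schwarz to $a'Mb=\sum_la'H_lMb$ gives

$$d(M)^2\le t(M,b)^2\le\sum_l\frac{\operatorname{tr}(M'H_lM)}{\sin^2(\theta-\vartheta_l)}.$$

The numerators sum to $|M|^2\le2t(M,B)^2$.

Delete from the arc all points within $h=\pi/(24(N+1))$ of its poles or its endpoints. What remains has length at least $\pi/12$ and is at distance at least $h$ from every pole. Over this set, each $\sin^{-2}(\theta-\vartheta_l)$ integrates to at most $2\cot h\le2/h$. Averaging proves (A.6).

*Step 3: the sets $\mathcal B_j$.* Number the poles $0,\dots,k$ in order around the circle, and let $j^*=\lceil\log_2(k+1)\rceil$. For $0\le j\le j^*$, the *$j$-marks* are the poles whose number is a multiple of $2^{j^*-j}$. There are at most $2^j$ of them, and an arc without $j$-marks contains fewer than $2^{j^*-j}$ poles.

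For each ordered triple of distinct lines among the $j$-marks, take non-zero vectors on those lines with $b_1+b_2+b_3=0$ and $|b_1|=1$. Let $\mathcal B_j$ consist of the resulting matrices $b_1b_1'+b_2b_2'$. It has at most $8^j$ elements.

If $B$ has rank one, (a) holds by (2.1). Call $B\succ0$ *$j$-covered* if every open arc of $B$-length $\pi/6$ contains a $j$-mark. If $B$ is not $j^*$-covered, some such arc contains no pole, and (A.6) gives (a).

Otherwise, let $j$ be the first level at which $B$ is covered. Then $j\ge1$, and some arc of $B$-length $\pi/6$ contains fewer than $2^{j^*-j+1}$ poles. By (A.6),

$$t(M,B)^2\ge c\,2^jd(M)^2/k.$$

Choose a $j$-mark in each of the arcs $(0,\pi/6)$, $(2\pi/6,3\pi/6)$ and $(4\pi/6,5\pi/6)$, and let $\tilde B\in\mathcal B_j$ be the matrix of this triple. In coordinates where $B=I_2$, the vectors $b_1,b_2,b_3$ form a triangle whose angles all have sine at least $1/2$. By the law of sines, $|b_1|$ and $|b_2|$ are within a factor two of each other. So the condition number of $\tilde B$ in these coordinates is at most $(\operatorname{tr}\tilde B)^2/\det\tilde B\le25$. It follows that $t_a(M,B)$ and $t_a(M,\tilde B)$ are within a factor five of each other for all $a$ and $M$. This gives (b). ∎

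**Proof of Lemma 3.8.** Suppose that every two of the sets meet. To each pair $(a,h)$ attach

$$K_{a,h}=\{B\succeq0:\operatorname{tr}B=1,\ a'YBY'a\le3h^2a'\Omega(B)a\}.$$

These are compact convex subsets of a plane. By Helly's theorem, they have a common point if every three of them do. A common point would contradict the hypothesis, so it suffices to treat three pairs $(a_1,h_1),(a_2,h_2),(a_3,h_3)$.

For $i<j$, choose $b_{ij}$ in both the $i$th and the $j$th set. If two of $b_{12},b_{13},b_{23}$ are parallel, one vector $b$ lies in all three sets, and $bb'/|b|^2$ is a common point.

Otherwise, rescale the three vectors so that they sum to zero, and let $B=\sum_{i<j}b_{ij}b_{ij}'$. Since $(a_1'Yb_{23})^2\le2(a_1'Yb_{12})^2+2(a_1'Yb_{13})^2$,

$$a_1'YBY'a_1\le3\big[(a_1'Yb_{12})^2+(a_1'Yb_{13})^2\big]\le3h_1^2\,a_1'\Omega(B)a_1.$$

The same holds for the other two pairs, so $B/\operatorname{tr}B$ is a common point. ∎

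**Proof of Lemma 3.9.** Split $Y$ into copies $Y_1,Y_2,Y_3$. For a constant $\tau\ge\tau_0$, the test is as follows.

1. For each $j$ and each $\tilde B\in\mathcal B_j$, let $M_{\tilde B}$ minimise $|\Omega(\tilde B)^{-1/2}N\tilde B^{1/2}|$ over the ball $\{N:\|N-Y_1\|\le\tau\sqrt k\}$. Let $S_{\tilde B}$ be the range of $\Omega(\tilde B)^{-1}M_{\tilde B}$. The *candidates* are the pairs $(a,\tau2^{j/2})$ with $0\ne a\in S_{\tilde B}$, together with the pairs $(a,\tau\sqrt k)$ for all $a\ne0$.
2. Look for two candidates $(a,h)$ whose sets $\{b\ne0:t_a(Y_2,b)\le2h\}$ are disjoint. If there are none, reject with probability $\alpha$.
3. Otherwise, let $A$ have the two vectors $a$ as its columns, and apply Lemma 3.5 to $A'Y_3$.

Parallel vectors give nested non-empty sets in step 2, so $A$ has rank two. Disjointness is an open condition on the two vectors. We may therefore take the first successful pair from a countable dense list of candidates, which makes the choice measurable. The test is similar conditionally on $(Y_1,Y_2)$.

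*Noise.* Let $E=Y_2-M$ and fix a subspace $S\subset\mathbb R^k$. Let $\xi_S$ be the projection of $\Omega^{-1/2}\operatorname{vec}E$ onto $\Omega^{1/2}(\mathbb R^2\otimes S)$. For $a\in S$ and all $b$,

$$(a'Eb)^2\le|\xi_S|^2\,a'\Omega(b)a.$$

Summing over the rank-one terms of $B$ gives $t_a(E,B)\le|\xi_S|$, where $|\xi_S|^2\sim\chi^2(2\dim S)$.

Consider the event that $\|Y_1-M\|\le\tau\sqrt k$, and that $t_a(E,B)\le h$ for every candidate $(a,h)$ and every $B$. The spaces $S_{\tilde B}$ are independent of $E$ and have dimension at most two. The event therefore fails with probability at most

$$2\,\mathbb P\{\chi^2(2k)>\tau^2k\}+\sum_{j\ge1}8^j\,\mathbb P\{\chi^2(4)>\tau^22^j\}.$$

Fix $\tau$ so that this is at most $(1-\gamma)/2$ for all $k$. We work on this event and assume $d(M)^2\ge C_3\tau^2k$, with $C_3$ large.

*Signal.* Each $M_{\tilde B}$ has $d(M_{\tilde B})\ge d(M)-2\tau\sqrt k\ge d(M)/2$. Use coordinates in which $\tilde B=I_2$ and $\Omega(\tilde B)=I_k$, and let $P$ be the projection onto $S_{\tilde B}$, which is now the range of $M_{\tilde B}$. The matrix $M_{\tilde B}$ is the point of least norm in a convex set that contains $M$. Hence

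$$\operatorname{tr}(M_{\tilde B}'PM)=\operatorname{tr}(M_{\tilde B}'M)\ge|M_{\tilde B}|^2,$$

and so $|PM|\ge|M_{\tilde B}|$. Since $PM$ has rank at most two,

$$\max_{0\ne a\in S_{\tilde B}}t_a(M,\tilde B)^2\ge\tfrac12|PM|^2\ge\tfrac12\,t(M_{\tilde B},\tilde B)^2. \tag{A.7}$$

Now take any non-zero $B\succeq0$. In case (a) of Lemma 3.7, some candidate with $h=\tau\sqrt k$ has $t_a(M,B)^2\ge c\,d(M)^2$. In case (b), by (A.7), some candidate with $h=\tau2^{j/2}$ has $t_a(M,B)^2\ge c\,2^jd(M)^2/k$. For large $C_3$, both cases give $t_a(M,B)\ge5h$.

*Conclusion.* The function $t_a(\cdot,B)$ is a seminorm, so this candidate has $t_a(Y_2,B)\ge4h>\sqrt3\,(2h)$. By Lemma 3.8, step 2 finds a pair. Whichever pair is chosen, every $b\ne0$ satisfies $t_a(Y_2,b)>2h$ for one of its two members. For that member, $t_a(M,b)>h\ge\tau$. Thus $d_A(M)\ge\tau_0$. ∎

**Proof of Theorem 3.10.** For $\mathcal P$, combine Lemma 3.1 with Lemma 3.6 at $\kappa=1$.

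For $\mathcal H$, the lower bound is Lemma 3.2. The upper bound is Lemma 3.4 if $\ell\le k$, and Lemma 3.9 otherwise.

For $\mathcal G$, the upper bound is Lemma 3.4. If $\ell\le\max\{k,8\}$, the lower bound follows from Lemma 3.2. If $\max\{k,8\}<\ell<\infty$, apply Lemma 3.3 with $D^2=\ell/96$ and $\varepsilon=1/8$. The power is at most $1/4+e^{-2}<1/2$, so

$$\Delta_{\mathcal G}(k,\eta)\ge\ell/96\ge(\sqrt{k\ell}+\ell)/192.$$

If $\eta=0$, Lemma 3.3 applies with arbitrarily large $D$. ∎

**Proof of Corollary 3.11.** (a) Let $z_i$ be $\sqrt k$ times a vector of group indicators. For Lemmas 3.1 and 3.2, draw the group uniformly at random, and let $\bar v_i$ be centred Gaussian with the covariance of the corresponding row. For Lemma 3.3, let each cluster contain one observation from each group, with errors jointly $N(0,\Omega)$.

Given $Z$, and provided no group is empty, $Y_n$ is sufficient for $M$. It is Gaussian with mean $M$ and a covariance that converges to $\Omega$ in probability. Replace $\phi_n$ by its conditional expectation given $(Y_n,Z)$. Then average over the distribution of $Z$, holding the first argument fixed. This gives tests $\bar\phi_n(Y)$ with $\mathbb E_M\bar\phi_n-\mathbb E\phi_n\to0$ for each $M$.

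By weak-$*$ compactness, a subsequence of $\bar\phi_n$ converges to a test $\phi$, and its power functions converge pointwise. The test $\phi$ is $\eta$-similar, so the lower bounds of Theorem 3.10 apply to it.

(b) The tests constructed above are jointly measurable in $(Y,\Omega)$. Apply the test for $\hat\Omega$ to $(Y_n+\Xi)/\sqrt2$, where $\operatorname{vec}\Xi$ is drawn from $N(0,\hat\Omega)$. By Scheffé's lemma, convolution with a non-degenerate Gaussian turns weak convergence into convergence in total variation. Given $\hat\Omega$, the total variation distance between the law of this matrix and $N(\operatorname{vec}M/\sqrt2,\hat\Omega)$ therefore tends to zero in probability. The claims follow because $d(M)$ is continuous in $\Omega$. ∎

## B Proofs for Section 4

**Proof of Proposition 4.1.** Define $x_j(\beta)$ by (A.2) with $m=k$, and let $L_\beta=\prod_je^{x_j(\beta)\xi_j-x_j(\beta)^2/2}$. For a similar test, $\mathbb E_M[(1-\phi)L_\beta]$ is holomorphic off finitely many real points and equals $1-\alpha$ at all other real points. It therefore equals $1-\alpha$ at $\beta=\mathrm i$. There $x_j=-\mathrm i\rho/\sqrt k$ and $|L_{\mathrm i}|=e^{\rho^2/2}$. Hence $1-\alpha\le e^{\rho^2/2}\,\mathbb E_M(1-\phi)$.

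As $\varepsilon\downarrow0$, the objective in (2.1) at $b=(\cos\theta,-\sin\theta)'$ increases to

$$\frac{\rho^2}k\sum_{j=0}^{k-1}\cot^2(\theta-\theta_j)=\rho^2\Big(\frac k{\sin^2k\theta}-1\Big).$$

This uses the classical identity $\sum_j\sin^{-2}(\theta-\theta_j)=k^2/\sin^2k\theta$; see Ambrus, Ball and Erdélyi (2013) for the extremal role of equally spaced points in such sums. For an increasing family of continuous functions on a compact set, the minima converge to the minimum of the limit. Here that minimum is $(k-1)\rho^2$. ∎
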